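# Energy Parity Games with Few Priorities in Time $n^{3+o(1)}\cdot W$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an energy parity game, a player has to satisfy a parity condition while keeping the accumulated edge weight nonnegative. For games with $n$ states, $m$ edges, $d$ priorities and integer weights of absolute value at most $W$, Chatterjee and Doyen gave an algorithm that runs in time $O(m\,d\,n^{d+2}\,W)$. We prove the following for $d=o(\log n)$. (a) The winning states, the minimum initial credits and an optimal strategy can be computed in time $n^{3+o(1)}W$. On dense graphs this is within a factor $n^{o(1)}$ of the $O(mnW)$ bound for energy games without a parity condition. (b) The winning states of a mean-payoff parity game can be computed in time $m\,n^{1+o(1)}W$. (c) The latter bound also holds for energy parity games in which no simple cycle of weight zero has an odd least priority. The algorithms are deterministic and pseudo-polynomial. They work for every $d$, with a quasi-polynomial factor in place of $n^{o(1)}$.

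## 1 Introduction

Games on graphs are the standard model for the synthesis of reactive controllers. A parity condition expresses the functional specification of a controller, and an energy condition expresses that it never exhausts a resource. Each condition alone admits a fast algorithm when the weights and the number of priorities are small. Energy games can be solved in time $O(mnW)$ [4], and parity games with $o(\log n)$ priorities in time $m\,n^{1+o(1)}$ [13].

The known bounds for the conjunction are much larger. Chatterjee and Doyen [5] placed energy parity games in NP ∩ coNP, solved them in time $O(m\,d\,n^{d+2}W)$, and related them to the mean-payoff parity games of [8]. For mean-payoff parity games, Chatterjee, Henzinger and Svozil [7] obtained time $O(m\,n^{d-1}W)$. Daviaud, Jurdziński and Lazić [10] then gave a pseudo-quasi-polynomial algorithm, which takes time $m\,n^{2+o(1)}W$ when $d=o(\log n)$.

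In this paper we bring both problems close to the cost of energy games. Let $h=\lceil d/2\rceil$, let logarithms be binary, and put
$$\beta=h\,(h+\log n)\binom{\lfloor\log n\rfloor+h+2}{h}.$$
Then $\beta=O(\log^{h+1}n)$ for fixed $d$, and $\beta=n^{o(1)}$ for $d=o(\log n)$. In general, $\beta\le n^{\log(1+d/\log n)+O(1)}$. Our contributions are the following.

1. *Progress measures.* We characterize the winning states and the minimum credits by $h+1$ coupled progress measures. The $j$-th one is a parity measure with an energy value inserted after its $j$-th coordinate (Theorem 1).

2. *Algorithm.* We solve energy parity games, including the minimum credits and an optimal strategy, in time $O(n^3W\beta)$ (Theorem 2).

3. *Mean-payoff parity games.* We solve these games in time $O(mnW\beta)$ (Theorem 3). The same bound holds for energy parity games with no simple cycle of weight zero and odd least priority (Corollary 1).

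*Relation to other algorithms.* The closest earlier work is [10], whose authors point out that their result also gives a pseudo-quasi-polynomial algorithm for energy parity games. For $d=o(\log n)$, and up to factors $n^{o(1)}$, we save a factor $n$ on their bound for mean-payoff parity games. For energy parity games we would save a factor $m/n$ even if the transfer between the two problems were free. The weight perturbation used in [5] to handle cycles of weight zero multiplies $W$ by $(n+1)^d$.

Another route caps the energy at $d(n-1)W$ [1] and stores it in the state. Together with [13], this gives time $mn^3W^2$ for fixed $d$, up to logarithmic factors. A fixpoint algorithm based on capped energy appears in [11].

A recent line of work removes the linear dependence on $W$. Mean-payoff parity games of binary length $N$ can be solved in time $2^{O(\log^2N)}$ [14]. Plain mean-payoff games have strongly polynomial algorithms, for which [9] gives the explicit bound $O(m+n^{58.70})$. Our bounds improve the degree in $n$ for moderate weights. They do not compete with these results when the weights are exponentially large.

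*Relation to earlier techniques.* We use the progress measures of [12, 4], the tree coding of [13], and a decomposition in the style of [15, 5, 10]. Alternating between recharging and making progress is the idea behind the strategies of [5]. The measure of [10] belongs to the opponent and allows about $nW$ energy values at every tree node. Our measures belong to the player with the conjunctive objective, and we obtain two savings.

First, the energy range at a node is proportional to the number of states that the node can hold. A similar idea was used for disjunctions of mean-payoff objectives in [2]. Second, a variable skips a whole interval of values once too many of its neighbours have appeared there. This rule is inspired by the degree argument in the quadratic algorithm for Büchi games [6].

## 2 Definitions

**Game graphs.** A game graph has a finite set $Q=Q_1\uplus Q_2$ of states and a set $E\subseteq Q\times Q$ of edges, and every state has a successor. Let $n=|Q|\ge2$ and $m=|E|$. A *subgame* is a set of states each of which has a successor in the set, taken with the induced edges.

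The edges have weights $w:E\to\{-W,\dots,W\}$, where $W\ge1$. The states have priorities $p:Q\to\{0,\dots,2h\}$. Any $d$ priorities can be renumbered to fit this range with $h=\lceil d/2\rceil$.

**Plays and strategies.** Player $i$ chooses the successor at the states of $Q_i$, and the resulting infinite path is a *play*. A *strategy* makes these choices as a function of the history. It is *memoryless* if it depends only on the current state. Its *outcomes* are the plays that follow it.

**Objectives.** A play satisfies the *parity* condition if the least priority that it visits infinitely often is even. Given an initial credit $c\in\mathbb N$, the *energy* after a prefix is $c$ plus the weight of the prefix.

The *energy parity* objective requires the parity condition and nonnegative energy after every prefix. An *energy game* is the case where all priorities are $0$. The *mean-payoff parity* objective requires the parity condition and a nonnegative limit inferior of the average weight.

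**Winning states.** Until Section 6 we consider the energy parity objective. A state is *winning* if player 1 has a strategy all of whose outcomes from that state satisfy the objective for some common credit. We write $\mathrm{Win}$ for the set of winning states and $v(q)$ for the minimum credit at $q$. A strategy that wins with credit $v(q)$ is *optimal*. A subgame $H$ is *won* if all its states are winning in $H$, and $v_H$ denotes the minimum credit in $H$.

After any finite history, the remainder of a winning strategy wins from the current state, with the current energy as credit. Hence $\mathrm{Win}$ is a won subgame, player 2 has no edge leaving it, and $v_{\mathrm{Win}}=v$.

**Known results.** We use four facts.

- **(F1)** In an energy parity game with $k$ states, every winning state has minimum credit at most $(k-1)W$ [5].
- **(F2)** Suppose that player 1 wins a parity game with priorities in $\{2j,\dots,2h\}$ from every state. Then there are maps $b_{j+1},\dots,b_h$ from states to $\mathbb N$ with the following property [12]. For a state $q$ and $i=\lceil p(q)/2\rceil$, the tuple $(b_{j+1},\dots,b_i)$ does not increase lexicographically from $q$ to $q'$, and it decreases if $p(q)$ is odd. This holds for some successor $q'$ if $q\in Q_1$, and for all successors if $q\in Q_2$.
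- **(F3)** Player 1 can ensure a nonnegative mean payoff from a state if and only if that state is winning in the energy game [3].
- **(F4)** Player 1 wins the mean-payoff parity game from a state if and only if that state is winning in the energy parity game with weights $w+\frac1{n+1}$ [5].

Running times count operations on words of $O(\log(nW))$ bits.

## 3 Progress Measures for Energy Parity Games

We define the certificates that the algorithm searches for, and show that they are sound and complete.

**Labels.** Let $A$ be a linearly ordered set and let $0\le j\le h$. A *label of level $j$* is either $\top$ or a tuple
$$(a_1,\dots,a_j,\;x,\;a_{j+1},\dots,a_h),\qquad a_i\in A,\quad x\in\mathbb Z.$$
We call the $a_i$ its *coordinates* and $x$ its *energy entry*. The labels of one level are ordered lexicographically, with $\top$ greatest. The label $\lambda+\delta$ is obtained by adding $\delta$ to the energy entry, and $\top+\delta=\top$. For $i\le j$, the *$i$-head* of the label is $(a_1,\dots,a_i)$. Every head of $\top$ is $\top$, and it is greater than all other heads.

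For a priority $k$, the *$k$-part* of the tuple consists of $a_1,\dots,a_{\lceil k/2\rceil}$, together with $x$ if $k\ge2j$. It is an initial segment of the tuple. We write $\lambda\sqsupseteq_k\lambda'$ in two cases:

- $\lambda=\top$;
- neither label is $\top$, and the $k$-part of $\lambda$ is at least that of $\lambda'$, strictly so if $k$ is odd.

This relation is preserved when $\lambda$ increases or $\lambda'$ decreases.

**Measures.** For $0\le j\le h$, let $t_j$ map states to labels of level $j$ whose energy entries are nonnegative. The associated *successor labels* are
$$s_j(q)=\begin{cases}\min_{(q,q')\in E}\ \big(t_j(q')-w(q,q')\big)&\text{if }q\in Q_1,\\[2pt] \max_{(q,q')\in E}\ \big(t_j(q')-w(q,q')\big)&\text{if }q\in Q_2.\end{cases}\tag{1}$$
The family $t=(t_0,\dots,t_h)$ is a *measure* if, for all $q$ and $j$,

- **(M1)** $t_j(q)\sqsupseteq_{p(q)}s_j(q)$;
- **(M2)** $t_j(q)$ and $t_h(q)$ have the same $j$-head.

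By (M2), a state has the label $\top$ at all levels or at none. The states of the second kind form the *domain* of $t$. For these states, $x_j(q)$ is the energy entry of $t_j(q)$, and $r_j(q)$ is the $j$-head of $t_h(q)$.

**Lemma 1.** *Player 1 wins from every state $q$ in the domain of a measure, with credit $x_0(q)$.*

*Proof.* Let $\sigma_j$ be a memoryless strategy that attains the minimum in (1). A *$j$-step* is an edge $(q,q')$, with $q$ in the domain, such that $q\in Q_2$ or $q'=\sigma_j(q)$. Every $j$-step satisfies $t_j(q)\sqsupseteq_{p(q)}t_j(q')-w(q,q')$, so it stays in the domain. It also has the following properties.

- **(P1)** If $i\le j$ and $p(q)\ge2i-1$, then $r_i(q)\ge r_i(q')$. The inequality is strict if $p(q)=2i-1$.
- **(P2)** If $p(q)\ge2j$ and $r_j(q)=r_j(q')$, then $x_j(q)+w(q,q')\ge x_j(q')$.

Let $K$ be the largest energy entry of the measure, and let $M=n(K+W)$. We claim:

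- **(P3)** A path of $j$-steps taken from states of priority at least $2j-1$ has weight at least $-M$.

Indeed, $r_j$ never increases on such a path, so it decreases at most $n-1$ times. By (P1), the other steps start at priority at least $2j$. They form at most $n$ segments, and by (P2) each segment has weight at least $-K$.

*The strategy.* Put $\theta_j=j(M+W)$. The strategy keeps a mode $j\in\{0,\dots,h\}$, initially $0$, and follows $\sigma_j$ in mode $j$. After each step it updates the mode:

- if $j<h$ and the energy is at least $\theta_{j+1}+M$, it switches to $j+1$;
- if $j>0$ and the energy is below $\theta_j$, it switches to $j-1$.

*Energy.* By induction on time, every step in a mode $j\ge1$ starts with energy at least $\theta_j$, and every switch into a mode $j$ happens with energy at least $\theta_j+M$. For a downward switch, this uses $\theta_{j+1}-W=\theta_j+M$.

Each stay in mode $0$ therefore begins with energy at least the value of $x_0$ at the current state, and (P2) preserves this inequality. So the energy is never negative.

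*Parity.* Suppose that the least priority visited infinitely often in an outcome is $2i-1$. Let $j$ be the least mode used infinitely often. Consider a suffix that starts in mode $j$, in which all priorities are at least $2i-1$ and all modes are at least $j$.

If $j\ge i$, then by (P1) the head $r_i$ never increases and decreases infinitely often. This is impossible, since there are finitely many states. Hence $j<i\le h$.

Each stay in mode $j+1$ within the suffix begins with energy at least $\theta_{j+1}+M$. By (P3), it cannot end with a downward switch. Since mode $j$ recurs, the whole suffix is played in mode $j$. In particular, the energy is bounded from above.

By (P1), $r_j$ is eventually constant. From then on, by (P2), the energy minus $x_j$ is a nondecreasing bounded integer. So all sufficiently late steps satisfy
$$r_j(q)=r_j(q')\quad\text{and}\quad x_j(q)+w(q,q')=x_j(q').\tag{2}$$
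On these steps, the coordinates $(a_{j+1},\dots,a_i)$ of $t_j$ never increase, and they decrease at every state of priority $2i-1$. This is again impossible. ∎

For the converse we split won subgames into blocks.

**Lemma 2.** *Let $j<h$, and let $H$ be a won subgame whose priorities are at least $2j$. Then $H$ can be partitioned into a sequence of blocks of the following types, where only edges of $H$ are considered:*

- *(a) a single state of priority $2j$;*
- *(b) a single state of larger priority, with some edge (if it is in $Q_1$) or all edges (if it is in $Q_2$) leading to earlier blocks;*
- *(c) a won subgame with priorities at least $2j+2$, which player 2 can leave only towards earlier blocks.*

*Proof.* List the states of priority $2j$ first, and add blocks of type (b) whenever possible. Suppose that none can be added and that the set $R$ of remaining states is nonempty.

In $H$, player 1 has no edge leaving $R$, and every player-2 state of $R$ has a successor in $R$. So $R$ is a won subgame, and its priorities are at least $2j+1$.

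Fix a winning strategy in $R$ from some state. It has a finite history such that no continuation following the strategy visits priority $2j+1$, from the last state of the history on. Otherwise we could extend histories repeatedly and obtain an outcome that visits $2j+1$ infinitely often.

Let $U$ be the set of states on the continuations of this history, from its last state on. Then $U$ is a subgame that player 2 cannot leave within $R$. The remainders of the strategy show that $U$ is won. Add $U$ as a block of type (c), and continue. ∎

**Lemma 3.** *There is a measure over $A=\mathbb N$ with domain $\mathrm{Win}$ and $x_0=v$, such that $x_j(q)\le(k-1)W$ whenever exactly $k$ states have the $j$-head $r_j(q)$.*

*Proof.* States outside $\mathrm{Win}$ get the label $\top$.

We define nested partitions of $\mathrm{Win}$ into classes of depths $0,\dots,h$. Some classes are called *main*. A main class of depth $j$ is always a won subgame with priorities at least $2j$. The only class of depth $0$ is $\mathrm{Win}$, and it is main.

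A main class of depth $j<h$ is split by Lemma 2, and $a_{j+1}(q)$ is the position of the block of $q$. The blocks of type (c) are the main classes of depth $j+1$. Every other block remains a singleton class at all greater depths, and its further coordinates are $0$.

If the class of $q$ at depth $j$ is not main, put $t_j(q)=(a_1(q),\dots,a_j(q),0,\dots,0)$.

Now let $H$ be a main class of depth $j$. The *slack* of an edge of $H$ is $v_H(q)+w(q,q')-v_H(q')$. All edges of player 2 have nonnegative slack, and every state of player 1 has an edge of nonnegative slack. Form a parity game from $H$ as follows. Delete the edges of negative slack, and redirect those of positive slack to a new sink of priority $2j$.

Player 1 wins this parity game from every state, by following an optimal strategy of $H$. Indeed, as long as all slacks have been zero, the energy equals $v_H$ at the current state, so the strategy cannot choose an edge of negative slack. Take $b_{j+1},\dots,b_h$ from (F2), and for $q\in H$ put
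$$t_j(q)=\big(a_1(q),\dots,a_j(q),\,v_H(q),\,b_{j+1}(q),\dots,b_h(q)\big).$$

Condition (M2) and the equality $x_0=v$ are immediate. The bound on $x_j$ follows from (F1).

To prove (M1), fix $q\in\mathrm{Win}$ and $j$. Call an edge $(q,q')$ *good* if $t_j(q)\sqsupseteq_{p(q)}t_j(q')-w(q,q')$. We need one good edge if $q\in Q_1$, and all edges good if $q\in Q_2$. Let $i\le j$ be the largest depth at which the class $H$ of $q$ is main. Then $p(q)\ge2i$.

An edge of player 2 that leaves $H$ stays in $\mathrm{Win}$, and it leads to an earlier block at some depth at most $i$. It decreases $r_i$, so it is good. For the edges inside $H$ there are three cases.

- Suppose $i<j$ and $\{q\}$ has type (a). The $p(q)$-part is $r_i$ and $p(q)$ is even, so every edge inside $H$ is good.
- Suppose $i<j$ and $\{q\}$ has type (b). The $p(q)$-part begins with $r_{i+1}$, so the edges to earlier blocks are good.
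- Suppose $i=j$. Every edge of positive slack is good, and so is every edge of slack zero that satisfies the inequality of (F2). By (F2), this gives the required edges. ∎

Lemmas 1 and 3 give the following theorem.

**Theorem 1 (Characterization).** *A state $q$ of an energy parity game is winning if and only if it is in the domain of some measure. In that case, $v(q)$ is the least value of $x_0(q)$ over all such measures.*

## 4 Succinct Measures for Energy Parity Games

We recode the measure of Lemma 3 in the tree of Jurdziński and Lazić [13], and record how many labels lie below each node.

**The tree.** Order three letters by ${-}<0<{+}$. From now on, $A$ is the set of words $\{-,+\}^*0$ in lexicographic order. No word of $A$ is a proper prefix of another, so tuples over $A$ can be identified with their concatenations, and this preserves their order.

Let $L=\lfloor\log n\rfloor+1$, and let $\|u\|$ be the number of nonzero letters of a word $u$. A *leaf* is a word $u\in A^h$ with $\|u\|\le L$. A *node* is a prefix of a leaf. Each node has at most three children. The *capacity* of a node $u$ is
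$$\gamma(u)=2^{L+1-\|u\|}.$$
The capacity of the root is greater than $2n$ and at most $4n$.

**Lemma 4.** *The sum $\Gamma$ of the capacities of all nodes is at most $8n\binom{L+h+1}{h}$.*

*Proof.* Fix $\ell\le L$. For $i<h$, there are $2^\ell\binom{\ell+i}{i}$ nodes with $\ell$ nonzero letters and $i$ zeros. There are $2^\ell\binom{\ell+h-1}{h-1}$ leaves with $\ell$ nonzero letters. Summing over $\ell$ and $i$ gives
$$\Gamma=2^{L+1}\left(\binom{L+h+1}{h}-1+\binom{L+h}{h}\right).\qquad∎$$

**Lemma 5.** *Let $u$ be a node with $i$ zeros. Consider a family of fewer than $\gamma(u)$ tuples in $\mathbb N^{h-i}$, with repetitions allowed. Its members can be mapped to leaves that extend $u$, so that:*

1. *for every $g$, two members compare on their first $g$ coordinates exactly as their leaves compare on their first $i+g$ coordinates;*
2. *fewer than $\gamma(u')$ members are mapped below any node $u'$ that extends $u$.*

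*Proof.* We use induction from the leaves upwards. If $u$ is a leaf, map every member to $u$.

Otherwise, take a median of the first coordinates. Send the members below the median to $u{-}$, and those above it to $u{+}$. Each of these two groups has fewer than $\gamma(u)/2$ members. In particular, both are empty if $\|u\|=L$. Send the remaining members to $u0$ and delete their first coordinate. The induction hypothesis for the three groups gives both properties. ∎

**Ranges.** We now consider only $\top$ and labels whose coordinates form a leaf. The *range* of $t_j(q)$ consists of $\top$ and all such labels of level $j$ with
$$0\le x\le\gamma(u)W,$$
where $u$ is the $j$-head of the label. The range of $s_j(q)$ is defined in the same way, with $-W\le x\le\gamma(u)W$.

**Lemma 6.** *There is a measure $t^*$, with successor labels $s^*$, such that:*

1. *its domain is $\mathrm{Win}$ and $x_0^*=v$;*
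2. *all labels $t_j^*(q)$ and $s_j^*(q)$ lie in their ranges;*
3. *for every level $j$ and node $u$, fewer than $\gamma(u)$ of the $2n$ labels $t_j^*(q),s_j^*(q)$ have a leaf that extends $u$.*

*Proof.* Start with the measure $t$ of Lemma 3 and its successor labels $s$. Taking $j$-heads commutes with minima and maxima. Hence, by (M2), the labels $s_j(q)$ and $s_h(q)$ also have the same $j$-head.

First apply Lemma 5 at the root, to the coordinate tuples of the labels $t_h(q)$ and $s_h(q)$ other than $\top$. There are at most $2n$ of them. This assigns a node $u\in A^j$ to every $j$-head $r$ that occurs.

Next fix $j<h$ and such a head $r$. There are as many labels with head $r$ at level $j$ as at level $h$, hence fewer than $\gamma(u)$. Apply Lemma 5 at $u$ to their last $h-j$ coordinates. All energy entries stay unchanged.

Within each level, this recoding preserves the comparison of any initial segments of two labels, also after their energy entries are shifted. So it preserves (1) and (M1). It preserves (M2) by construction. Item 1 follows.

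Item 3 holds for nodes with fewer than $j$ zeros by the first application of Lemma 5. For the other nodes it holds by the application made for level $j$.

For item 2, fewer than $\gamma(u)$ states have the $j$-head $u$. By Lemma 3, their entries $x_j$ lie between $0$ and $(\gamma(u)-1)W$. Every successor label is obtained from a label of $t^*$ by a shift of at most $W$. ∎

## 5 Algorithm for Energy Parity Games

The algorithm treats all $t_j(q)$ and $s_j(q)$ as variables that move upwards through their ranges. For a variable $z$, let $z^*$ be its value in Lemma 6. These values are used only in the analysis.

A range has $O(nW\Gamma)$ elements. Inspecting all incident edges at every change would therefore cost about $mn^2W$, even for fixed $d$. To avoid this, we inspect an edge often only when its two ends have close values. Item 3 of Lemma 6 limits the number of such edges.

**Links.** A *link* $(y,z,\delta)$ is the constraint $y+\delta\le z$. We call $y$ its lower variable and $z$ its upper variable. For every level $j$ and edge $(q,q')$ there is one link:
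$$\big(s_j(q),\,t_j(q'),\,w(q,q')\big)\ \text{ if }q\in Q_1,\qquad\big(t_j(q'),\,s_j(q),\,-w(q,q')\big)\ \text{ if }q\in Q_2.$$
By (1), every link satisfies $y^*+\delta\le z^*$. Distinct links with the same upper variable have distinct lower variables.

**Cells.** Fix a level $j$. For a node $u$ with at least $j$ zeros and an integer $x$, the *cell* $[u,x]$ is the set of labels whose leaf extends $u$ and whose energy entry is $x$. It is an interval in the order of level $j$. Its children are the cells $[u',x]$ for the children $u'$ of $u$.

The *top cells* are $\{\top\}$ and the cells $[u,x]$ with $u\in A^j$. We make them the children of a *root cell*, which contains all labels. The cells thus form a tree whose childless members are single labels. Shifting the energy entry maps cells to cells.

> **Algorithm 1.**
>
> Initially every variable has the least value of its range, every link is *awake*, and all counters $N(z,C)$ are $0$. To *increment* a variable is to give it the next value of its range. Apply the following rules, in any order, until none applies. Then return $t$.
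>
> **(L)** *Examine* an awake link $(y,z,\delta)$ in three steps.
>
> 1. If $y+\delta>z$, move $z$ to the least value of its range that is at least $y+\delta$.
> 2. Let $C$ be the deepest cell that contains both $y+\delta$ and $z$. Put the link to sleep. If $y+\delta=z$, it wakes when $y$ or $z$ changes. Otherwise it wakes when $y+\delta$ or $z$ leaves its current child of $C$.
> 3. If $C$ has the form $[u,x]$, add $1$ to $N(z,C)$. If the counter reaches $3\gamma(u)$, move $z$ to the least value of its range above $C$.
>
> **(S)** If $q\in Q_1$, and all links with lower variable $s_j(q)$ are asleep and hold strictly, increment $s_j(q)$.
>
> **(P)** If $t_j(q)\sqsupseteq_{p(q)}s_j(q)$ fails, increment $t_j(q)$.
>
> **(H)** If $t_j(q)$ and $t_h(q)$ have different $j$-heads, increment the one with the smaller head.

We say that an examination *ends at* the cell $C$ found in step 2. A link holds when it is put to sleep. While it sleeps, it keeps holding with equality or keeps holding strictly.

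**Lemma 7.** *Throughout Algorithm 1, every variable satisfies $z\le z^*$.*

*Proof.* This is true initially. We check that each rule preserves it.

In step 1 of (L), we have $y+\delta\le y^*+\delta\le z^*$, and $z^*$ is in the range of $z$.

For step 3, we first show that at most three examinations of one link end at a given cell $C=[u,x]$. If $C$ is childless, there is at most one, since values only increase. Otherwise, $y+\delta$ lies in an earlier child of $C$ than $z$. There are at most three such pairs of children. A pair cannot recur, because one of the two values has left its child before the link is examined again.

So when $N(z,C)$ reaches $3\gamma(u)$, at least $\gamma(u)$ distinct links $(y,z,\delta)$ have had $y+\delta\in C$. Suppose that $z^*\in C$. For each of these links, $y^*+\delta$ lies between that earlier value of $y+\delta$ and $z^*$. Since $C$ is an interval, $y^*+\delta\in C$.

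Thus at least $\gamma(u)$ distinct variables $y$ of one level have a leaf $y^*$ that extends $u$. This contradicts item 3 of Lemma 6. Since $z\in C$ and $z\le z^*$, the value $z^*$ lies above $C$, as required.

In (S), every successor $q'$ satisfies $s_j(q)+w(q,q')<t_j(q')\le t_j^*(q')$. By (1), $s_j(q)<s_j^*(q)$.

In (P), we have $t_j^*(q)\sqsupseteq_{p(q)}s_j(q)$, by (M1) and $s_j(q)\le s_j^*(q)$. Hence $t_j(q)\ne t_j^*(q)$.

In (H), both current heads are at most the common $j$-head of $t_j^*(q)$ and $t_h^*(q)$. The variable with the smaller head is therefore strictly below its starred value. ∎

**Lemma 8.** *Algorithm 1 terminates. It can be implemented in time $O(n^3W\beta)$, using $O\big(h(m+n(h+\log n))\big)$ words of memory.*

*Proof.* A label can be compared, shifted or incremented in time $O(h+L)$. The deepest common cell of two labels, and the new values in steps 1 and 3, can be found within the same bound.

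Each variable lies in $O(h+L)$ cells. For each of them it stores its counter and a doubly linked list of the links to wake on leaving that cell. Both are discarded on leaving, since the variable never returns. A sleeping link is in two lists, and waking it takes constant time. We charge this to its next examination.

For (S), each variable $s_j(q)$ counts its links that are awake or hold with equality. Rules (P) and (H) are retested when one of their variables changes. This takes $O(1)$ tests at a level $j<h$ and $O(h)$ tests at level $h$. Applicable rules are kept in a work list. These structures fit in the stated memory.

It remains to count changes and examinations.

*Changes.* A range contains $O(nW)$ different energy entries and at most $\Gamma$ leaves. There are $2n$ variables at each level. So the total number of changes and tests is $O(h\,n^2W\Gamma)$.

*Examinations that end at the root cell or at $\{\top\}$.* For each link, at most one ends at $\{\top\}$. Between two that end at the root cell, one of the two variables changes its top cell. At level $j$, a range meets $O\big(W\sum_u\gamma(u)\big)$ top cells, where $u$ runs over the nodes in $A^j$. Summing over levels and edges gives $O(mW\Gamma)$ examinations.

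*Other examinations.* For a variable $z$ and a cell $[u,x]$, at most $3\gamma(u)$ examinations with upper variable $z$ end at that cell, because $z$ then leaves it for good. Summing over $u$, $x$ and $z$ gives $O(h\,n^2W\Gamma)$ examinations.

Since $m\le n^2$, the total time is $O\big(h(h+L)\,n^2W\Gamma\big)$. By Lemma 4, this is $O(n^3W\beta)$. ∎

**Theorem 2 (Algorithmic Complexity).** *The winning states of an energy parity game, their minimum initial credits and an optimal strategy can be computed in time $O(n^3W\beta)$. This is $O(n^3W\log^{\lceil d/2\rceil+1}n)$ for fixed $d$, and $n^{3+o(1)}W$ for $d=o(\log n)$. The strategy is given by $h+1$ memoryless strategies and energy thresholds for switching between them.*

*Proof.* Run Algorithm 1. At termination all links are asleep, so they all hold.

For $q\in Q_2$, the variable $s_j(q)$ is then at least the maximum in (1). For $q\in Q_1$, rule (S) does not apply, so one link of $s_j(q)$ holds with equality, and $s_j(q)$ is the minimum in (1). Since (P) and (H) do not apply either, $t$ is a measure.

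By Lemma 7, the domain of $t$ contains $\mathrm{Win}$. Moreover $x_0\le v$ on $\mathrm{Win}$, because the energy entry comes first at level $0$. By Lemma 1, the domain is contained in $\mathrm{Win}$ and $x_0\ge v$. The strategy of Lemma 1 is therefore optimal. Lemma 8 gives the running time. ∎

## 6 Application to Mean-payoff Parity Games

The coordinates after the energy entry were used only at the end of the proof of Lemma 1, to exclude odd cycles of weight zero. For mean-payoff parity games they can be dropped, which shortens the ranges by a factor of about $n$.

**Short measures.** A *short label* of level $j$ is $\top$ or a tuple $(a_1,\dots,a_j,x)$. For $k<2j$, the relation $\sqsupseteq_k$ is defined as before. For $k\ge2j$, it is the ordinary order $\ge$. A *short measure* is defined by (1), (M1) and (M2), using short labels. In the ranges, the head $u$ is any node in $A^j$, and the bounds on $x$ are unchanged.

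**Lemma 9.** *Let $q$ be in the domain of a short measure.*

1. *Player 1 wins the mean-payoff parity game from $q$.*
2. *If no simple cycle has weight zero and odd least priority, then player 1 wins the energy parity game from $q$ with credit $x_0(q)$.*

*Proof.* Properties (P1)–(P3) hold for short measures. So the proof of Lemma 1 remains valid up to and including (2).

For item 2, the edges taken infinitely often contain a simple cycle through a state of priority $2i-1$. This is the least priority on the cycle, and by (2) the cycle has weight zero. This contradicts the assumption.

For item 1, let $\varepsilon=\frac1{n+1}$. Keep the measure and the strategies $\sigma_j$, but compute the energy with the weights $w+\varepsilon$, and replace $W$ by $W+1$ in $M$ and $\theta_j$. The energy again stays nonnegative.

If the parity condition fails, then as before the play eventually stays in one mode $j$, with bounded energy and constant $r_j$. By (P2), the energy minus $x_j$ then grows by at least $\varepsilon$ in every step, which is a contradiction. So $q$ is winning in the energy parity game with weights $w+\varepsilon$, and (F4) applies. ∎

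**Lemma 10.** *There is a short measure whose domain is the winning set of the mean-payoff parity game, and whose labels and successor labels lie in their ranges.*

*Proof.* Read "winning" and "won" with respect to the mean-payoff parity objective. The remainder of a winning strategy is still winning, so Lemma 2 holds with the same proof.

Define the classes and the coordinates $a_i(q)$ as in Lemma 3. For a main class $H$, let $v_H$ now be the minimum credit in the energy game on $H$. It is finite by (F3), and at most $(|H|-1)W$ by (F1). Use it as the energy entry, and use $0$ for the other classes.

The inequality $v_H(q)+w(q,q')\ge v_H(q')$ holds for some edge of $H$ at each player-1 state, and for all edges of $H$ at each player-2 state. This settles the case $i=j$ in the verification of (M1). The other cases are unchanged.

Finally, recode the heads by the first application of Lemma 5 in the proof of Lemma 6. The bounds on the energy entries follow as they do there. ∎

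**Theorem 3.** *The winning states of a mean-payoff parity game can be computed in time $O(mnW\beta)$. This is $m\,n^{1+o(1)}W$ for $d=o(\log n)$.*

*Proof.* Run Algorithm 1 on short labels, and omit step 3 of (L). The only cells are the root cell and the single labels.

Without step 3, the proof of Lemma 7 applies to every short measure whose labels and successor labels lie in their ranges. As in Theorem 2, the output is a short measure. By Lemmas 9 and 10, its domain is the winning set.

The ranges of the variables of one state have total size $O(W\Gamma)$. After its first examination, a link is examined only when one of its variables has changed. So there are $O(mW\Gamma)$ examinations, and $O(h\,nW\Gamma)$ changes and tests. Each takes time $O(h+L)$, and Lemma 4 gives the bound. ∎

**Corollary 1.** *If an energy parity game has no simple cycle of weight zero and odd least priority, then its winning states and minimum initial credits can be computed in time $O(mnW\beta)$.*

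*Proof.* Delete the coordinates after the energy entry from the labels of Lemma 6. This gives a short measure within the ranges. The algorithm of Theorem 3 therefore returns a short measure whose domain contains $\mathrm{Win}$, with $x_0\le v$ on $\mathrm{Win}$. Item 2 of Lemma 9 gives the reverse inclusion and inequality. ∎

**Corollary 2.** *The largest mean payoff that player 1 can ensure from a given state, subject to the parity condition, can be computed in time $O(mn^2W\beta\log(nW))$.*

*Proof.* If player 1 can ensure the parity condition, this value is attained, and it is a fraction in $[-W,W]$ with denominator at most $n$ [8]. Testing the threshold $-W$ tells whether this is the case.

A threshold $e/k$ is tested by applying Theorem 3 to the weights $kw-e$, whose absolute values are at most $2nW$. Binary search, first on the integer part and then on the $O(n^2)$ possible fractional parts, needs $O(\log(nW))$ tests. ∎

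Table 1 compares the bounds. We leave open whether the bound of Corollary 1 holds for all energy parity games.

| Objective | Earlier bounds | This paper |
|---|---|---|
| Energy | $O(mnW)$ [4] | |
| Energy parity | $O(mn^{d+2}W)$ [5]; $\tilde O(mn^3W^2)$ from [1, 13]; see also [10] | $\tilde O(n^3W)$ |
| Mean-payoff parity | $O(mn^{d-1}W)$ [7]; $\tilde O(mn^2W)$ [10] | $\tilde O(mnW)$ |

*Table 1. Pseudo-polynomial running times for a fixed number $d\ge3$ of priorities. The notation $\tilde O$ hides polylogarithmic factors.*
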